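\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Dmax}{D_{\max}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{\textbf{Repeated Balls-into-Bins with Lookahead:\\
A $\log\log n$ Threshold for Self-Stabilization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{repeated balls-into-bins} process, $n$ balls lie in $n$ bins and, in each round, every non-empty bin sends one ball to a uniformly random bin. The process is known to be self-stabilizing, with maximum load $\bigO(\log n)$, under any queueing strategy that picks the balls before their destinations are drawn. We ask what happens when a centralized strategy can see the next $L$ destinations of every ball.

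\smallskip
For $2\leq L\leq n$ and any initial configuration of logarithmic maximum load, we prove that the largest load a strategy can produce over a polynomial period is, with high probability,
\[
\Theta(\log n)+\exp\Big(\Theta\big(\min\{L,\sqrt{\log n\,\log L}\,\}\big)\Big).
\]
The process is self-stabilizing, with linear convergence time, under every strategy if $L$ is at most a small constant times $\log\log n$. It is unstable under some strategy if $L$ is at least a large constant times $\log\log n$. For $\log\log n\leq L\leq n$ and the same initial configurations, the worst-case parallel cover time is $n$ times an exponential of the same form.
\end{abstract}

\section{Introduction}

We consider the \emph{repeated balls-into-bins} process of Becchetti, Clementi, Natale, Pasquale and Posta~\cite{BCNPP}. There are $n$ balls in $n$ bins. In each round, every non-empty bin releases one ball, selected by a \emph{queueing strategy}, and each released ball jumps to an independent, uniformly random bin. The balls thus follow random walks, and the strategy only decides which ball waits for which.

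As in~\cite{BCNPP}, a configuration is \emph{legitimate} if its maximum load is $\bigO(\log n)$. The process is \emph{stable} if, from a legitimate start, it remains legitimate for any polynomial number of rounds with high probability (w.h.p.). It is \emph{self-stabilizing} if it also reaches a legitimate configuration from every start, w.h.p. The main theorem of~\cite{BCNPP} says that the process is self-stabilizing, with linear convergence time, whatever the strategy is. The strategy is irrelevant because a destination is drawn only \emph{after} its ball has been selected, so the loads evolve in the same way whichever ball leaves.

These two operations often come in the opposite order. A queued packet usually carries its next hop, and under source routing it carries several. A token driven by a pseudorandom generator reveals its future to anyone who knows the seed. How much of the future can a strategy know before stability is lost?

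We say that a strategy has \emph{lookahead} $L$ if it sees the next $L$ destinations of every ball. It cannot change a destination, and it cannot keep a non-empty bin idle. The original process is the case $L=0$. For $L\geq1$, the balls released in a round need no longer have independent uniform destinations, and the analyses in~\cite{BCNPP,LS} do not apply. On average a bin appears just $L$ times among the visible destinations, so one might expect stability up to $L\approx\log n$. The true threshold is exponentially smaller.

\medskip\noindent\textbf{Our Results.}
Let
\[
\Phi=\Phi(n,L)=\min\big\{L,\ \sqrt{\log n\,\log L}\,\big\},\qquad 2\leq L\leq n .
\]
From a legitimate start, we show that every strategy with lookahead $L$ keeps the maximum load at most $\bigO(\log n)+e^{\bigO(\Phi)}$ over any polynomial period, w.h.p. We also construct a centralized strategy that drives it to $\Omega(\log n+e^{\Omega(\Phi)})$, w.h.p. (Theorem~\ref{thm:load}). The worst-case load therefore has three regimes.
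\begin{center}
\begin{tabular}{ll}
lookahead & worst-case maximum load\\ \hline
$L\leq c_3\log\log n$ & $\Theta(\log n)$\\
$\log\log n\leq L\leq\sqrt{\log n\,\log\log n}$ & $\exp(\Theta(L))$\\
$\sqrt{\log n\,\log\log n}\leq L\leq n$ & $\exp(\Theta(\sqrt{\log n\,\log L}))$
\end{tabular}
\end{center}
Here $c_3>0$ is a small absolute constant. In the first regime the whole self-stabilization theorem of~\cite{BCNPP} survives, including the linear convergence time from an arbitrary configuration. A constant factor more lookahead destroys stability (Theorem~\ref{thm:threshold}).

The same exponent governs the time needed for every ball to visit every bin. From a legitimate start and for $\log\log n\leq L\leq n$, its worst-case value is $n\,e^{\Theta(\Phi)}$ (Theorem~\ref{thm:cover}).

\medskip\noindent\textbf{Related Work.}

\smallskip\noindent
- \emph{Repeated Balls-into-Bins.}
Los and Sauerwald~\cite{LS} proved that the logarithmic load bound of~\cite{BCNPP} is tight. They also gave tight bounds for polynomially many balls, and showed that the cover time under FIFO is $\Theta(n\log n)$ for $n$ balls. Cancrini and Posta studied propagation of chaos and the mixing time~\cite{CP19,CP20}. All these results concern $L=0$, and we know of no earlier bound for strategies with lookahead. The adversary considered in~\cite{BCNPP} occasionally relocates the balls, whereas ours only chooses the order of service.

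\smallskip\noindent
- \emph{Packet Routing and Queueing Networks.}
Classical analyses of random routing often assume that contention is resolved by a \emph{nonpredictive} rule, which ignores the future path of a packet~\cite{Lei}. It is well known that work-conserving rules can behave badly on specially designed networks and routes~\cite{RS,CKMP,BKRSW}. The closest results are those of Andrews et al.~\cite{AAFLLK} in adversarial queueing theory. There, protocols such as Shortest-in-System have queues that are bounded but can be exponential in the path length; see also~\cite{AFGZ}. Our recursion~\eqref{eq:life} is of the kind used in their analysis of that protocol. In our setting the roles are reversed: the routes are random and unending, and the scheduler is the adversary. Lemma~\ref{lem:moves} uses a union bound over schedules against random routes, as Rothvoss does in~\cite{Rot}. Lemma~\ref{lem:large} is in the spirit of witness-tree arguments for balanced allocations~\cite{Voc}.

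\smallskip\noindent
- \emph{Knowing the Future.}
Coppersmith, Tetali and Winkler~\cite{CTW} studied a demon that schedules random walks so as to delay their collision, and asked what a clairvoyant demon can do. Spencer, Sudan and Xu~\cite{SSX} showed that a lookahead window can greatly reduce delays in admission control for a single queue.

\section{Self-Stabilization with lookahead}

Each ball $i\in[n]$ has a \emph{route} $X_i(0),X_i(1),\dots$. The initial bins $X_i(0)$ are fixed arbitrarily. The \emph{entries} $X_i(k)$ with $k\geq1$ are independent and uniform in $[n]$. Time $t$ is the end of round $t$. If ball $i$ has made $P_i^{(t)}$ moves by time $t$, it is in bin $X_i(P_i^{(t)})$, and its entries of index at most $P_i^{(t)}+L$ are \emph{visible}.

In round $t+1$, an \emph{$L$-strategy} selects one ball in each non-empty bin, and each selected ball moves to the next bin of its route. The selection may depend on the history, on all entries visible at time $t$, and on private coins. An $L$-strategy is also an $L'$-strategy for every $L'\geq L$.

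We write $\mathbf Q^{(t)}$ for the load vector, $M^{(t)}$ for the maximum load, and $W^{(t)}$ for the number of non-empty bins. Thus $W^{(t)}$ balls move in round $t+1$. A legitimate initial configuration has $M^{(0)}\leq\beta\log n$, where $\beta$ is any fixed constant. Logarithms are natural, $n$ is large, and w.h.p. means with probability $1-n^{-\Omega(1)}$. Constants hidden in asymptotic notation may depend on $\beta$ and on the exponent $c$ below, but never on $L$ or the strategy.

\begin{theorem}\label{thm:load}
There are absolute constants $c_1,c_2>0$ such that the following holds for every $2\leq L\leq n$ and every legitimate initial configuration.
\begin{itemize}
\item[(a)] For every constant $c$ and every $L$-strategy, w.h.p. $M^{(t)}=\bigO(\log n+e^{c_2\Phi})$ for all $t\leq n^c$.
\item[(b)] Under some $L$-strategy, w.h.p. $M^{(t)}=\Omega(\log n+e^{c_1\Phi})$ for some $t\leq n$.
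\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:threshold}
There are absolute constants $c_3,c_4>0$ such that the following holds.
\begin{itemize}
\item[(a)] If $L\leq c_3\log\log n$, the process is self-stabilizing under every $L$-strategy. For every constant $c$ and every initial configuration, w.h.p. $M^{(t)}=\bigO(\log n)$ for all $102n\leq t\leq n^c$. If the start is legitimate, this holds for all $t\leq n^c$.
\item[(b)] If $L\geq c_4\log\log n$, then from every legitimate configuration some $L$-strategy produces a load $\Omega(\log^2n)$ within $n$ rounds, w.h.p.
\end{itemize}
\end{theorem}

\subsubsection*{Overview of the analysis}

To build a pile in a bin, a strategy must hold back the balls headed for that bin and let them arrive together. But it can hold a ball only in a bin that has other balls to release. Piles are therefore built from smaller piles, and our three steps measure how far this recursion can go.

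\smallskip\noindent
\emph{i)} Under any strategy, a constant fraction of the bins is empty on average over any long enough interval. Hence the time for which a ball can be held in a bin is at most proportional to the time for which that bin has been visible on its route, plus an error that is usually small. In $L$ steps, delays can grow only by a factor $e^{\bigO(L)}$. Some care is needed to keep this factor from multiplying the logarithmic term.

\smallskip\noindent
\emph{ii)} A pile of size $y$ needs $\Omega(y)$ balls that were each held in a pile of size $\Omega(y/L)$. Random routes are too sparse for many of these piles to coincide. Iterating, we find $y^{\Omega(\log y/\log L)}$ distinct bins. There are only $n$ bins, so $\log y=\bigO(\sqrt{\log n\log L})$.

\smallskip\noindent
\emph{iii)} We carry out the recursion with a strategy that controls only a small power of $n$ balls. The rest of the system then stays close to the original process, and supplies new balls at a constant rate.

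\subsection{On the number of moves}\label{sec:moves}

In Sections~\ref{sec:moves}--\ref{sec:large} we fix $2\leq L\leq n$ and an $L$-strategy. By conditioning on its coins, we may assume that it is deterministic. We take $c\geq5$ and set
\[
T=n^c+n,\qquad g=C(L+\log n),
\]
where $C$ is a large constant depending on $c$ and $\beta$. Let $\F_t$ be the information available at time $t$. Given $\F_t$, the entries that are not yet visible are independent and uniform.

\begin{lemma}\label{lem:moves}
With probability $1-e^{-\Omega(n)}$, for all $0\leq t<t'\leq T$, at most $0.98\,n(t'-t)+n(L+1)$ moves are made in rounds $t+1,\dots,t'$.
\end{lemma}

\begin{proof}
Let $s=t'-t$. The claim is trivial if $s\leq50(L+1)$, so assume otherwise and condition on $\F_t$. A \emph{pattern} specifies which balls move in each of the $s$ rounds. At most $e^{H(0.02)ns}\leq e^{0.099ns}$ patterns have $0.98ns$ or more moves, where $H$ is the binary entropy in nats.

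Fix such a pattern. It determines the index of the entry used by each move. Call a move \emph{fresh} if this entry is not visible at time $t$. At most $nL$ moves are not fresh. Let $k_r$ be the number of fresh moves in round $r$, and $Z_r$ the number of distinct bins among their entries. If the process follows the pattern, then $W^{(r)}\leq Z_r+n-k_r$. Summing over $r=t+1,\dots,t'$, we have
\[
\sum_r W^{(r)}\geq0.98ns-n,\qquad\sum_r(n-k_r)\leq0.02ns+nL,
\]
and therefore $\sum_rZ_r\geq0.94ns$.

For a fixed pattern, $\sum_rZ_r$ is a function of at most $ns$ independent entries, each of which affects it by at most one. Its mean is at most $ns(1-(1-1/n)^n)\leq2ns/3$. By~\eqref{eq:mcd}, it reaches $0.94ns$ with probability at most $e^{-0.149ns}$. A union bound over the patterns and over $t,t'$ completes the proof.
\end{proof}

Let $\tau_i(k)$ be the time of the $k$-th move of ball $i$, with $\tau_i(k)=0$ for $k\leq0$. For $k\geq0$, we call the pair $(i,k)$ a \emph{booking} for the bin $X_i(k)$. It is \emph{issued} at time $\tau_i(k-L)$, when it becomes visible, and it is \emph{served} in round $\tau_i(k+1)$, when the ball leaves. At time $t$, the booking is
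\[
\text{\emph{pending} if }\ \tau_i(k-L)\leq t<\tau_i(k),\qquad
\text{\emph{open} if }\ \tau_i(k-L)\leq t<\tau_i(k+1).
\]
Each ball always has $L$ pending and $L+1$ open bookings, and each move issues one new booking.

List the bookings issued after time $t$ in order of issue, breaking ties by ball number. We call the sequence of their bins the \emph{tape after $t$}. Given $\F_t$, the tape is i.i.d. uniform, because the identity of each booking is determined by $\F_t$ and the earlier part of the tape.

\begin{lemma}\label{lem:issue}
W.h.p. the following holds for every bin $u$.
\begin{itemize}
\item[(i)] At most $g$ bookings $(i,k)$ with $1\leq k\leq L$ are for $u$. If the start is legitimate, at most $g$ bookings for $u$ are issued at time $0$ in total.
\item[(ii)] For all $0\leq t<t'\leq T$, at most $0.99(t'-t)+g$ bookings for $u$ are issued in rounds $t+1,\dots,t'$.
\end{itemize}
\end{lemma}

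\begin{proof}
Part (i) follows from~\eqref{eq:up}. For (ii), apply~\eqref{eq:max} to the tape after $t$. With probability $1-e^{-g/200}$, its first $m$ entries contain at most $1.01m/n+g/2$ copies of $u$, for every $m$. Now use Lemma~\ref{lem:moves} and $1.01\cdot0.98\leq0.99$, and take a union bound over $u$ and $t$.
\end{proof}

A \emph{busy period} of bin $u$ is an interval of times $[a,b]$ throughout which $u$ is non-empty, such that either $a=0$ or $u$ is empty at time $a-1$. We do not require $u$ to be empty at time $b+1$. Its \emph{length} is $y=b-a+1$. Bounds on busy periods control both loads and waiting times. Indeed, a load $q$ at time $t$ gives a busy period of length at least $q$ ending at time $t+q-1$. A ball that spends $q$ consecutive times in a bin gives one too, ending at the last of these times.

A busy period serves $y$ bookings, in rounds $a+1,\dots,b+1$, and their balls all arrive during $[a,b]$. Let $\Pi$ be the number of bookings for $u$ that are pending at time $a-1$ if $a\geq1$, or issued at time $0$ if $a=0$. For $b\leq T$, Lemma~\ref{lem:issue} gives $y\leq\Pi+0.99y+g$, that is,
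\begin{equation}\label{eq:busy}
y\leq100(\Pi+g).
\end{equation}
Since $\Pi\leq n(L+1)$, w.h.p. no busy period in $[0,T]$ is longer than $n^3$.

\subsection{On the number of pending bookings}

The next lemma is the core of the upper bound for short lookahead. Its strength is that the count grows only as the square root of the length of the interval.

\begin{lemma}\label{lem:pending}
There is an absolute constant $A$ such that w.h.p. the following holds for every bin $v$ and all $0\leq t_0<t\leq T$ with $t-t_0\leq n^2$. At most $A^L\sqrt{t-t_0}+g$ bookings for $v$ are issued in rounds $t_0+1,\dots,t$ and are pending at time $t$.
\end{lemma}

\begin{proof}
Fix $v,t_0,t$, and set $w=t-t_0$ and $h=\sqrt w$. We show that the bound fails with probability at most $2^{-g}+n^{-\omega(1)}$, which suffices for a union bound. Call a booking \emph{recent} if it is issued in rounds $t_0+1,\dots,t$. The bins of the recent bookings form a prefix of the first $nw$ entries $\xi_1,\dots,\xi_{nw}$ of the tape after $t_0$.

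Let $\chi_p$ be the indicator of $\xi_p=v$. Obtain $\xi'$ from $\xi$ by replacing each copy of $v$ with an independent uniform element of $[n]\setminus\{v\}$. Then $\xi'$ is i.i.d. uniform on $[n]\setminus\{v\}$, and $\chi$ is i.i.d. Bernoulli$(1/n)$. Moreover, $\xi'$, $\chi$ and $\F_{t_0}$ are independent.

Call a bin $u\neq v$ \emph{bursty} if, for some $m$, some $m$ consecutive entries of $\xi'$ contain more than $1.01m/n+h$ copies of $u$. Call a booking \emph{safe} if it is recent and its bin is not $v$, is not bursty, and had at most $h$ open bookings just before the round in which this booking was issued.

\smallskip\noindent\emph{Few recent bookings are unsafe.}
We claim that there are $\bigO(nLh)$ of them, with probability $1-n^{-\omega(1)}$. At any time, at most $n(L+1)/h$ bins have more than $h$ open bookings. By~\eqref{eq:up}, these bins account for $\bigO(nLh)$ recent bookings. Likewise, bin $v$ accounts for at most $6w+n\leq7nh$.

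It remains to treat the bursty bins. A segment witnessing that $u$ is bursty may be assumed to start with $u$. Summing over its first position and using~\eqref{eq:max}, we get
\[
\Pb(u\text{ is bursty})\leq3w\,e^{-h/100}.
\]
If $w\geq\log^3n$, no bin is bursty with probability $1-n^{-\omega(1)}$. Otherwise, let $Y_u$ be the number of copies of $u$ in $\xi'$, and put $Y=\sum_{u\text{ bursty}}\min\{Y_u,\log^4n\}$. Since $\E Y_u^2\leq6w^2$, the Cauchy--Schwarz inequality gives $\E Y=\bigO(n)$. Changing one entry of $\xi'$ changes $Y$ by at most $2\log^4n$. By~\eqref{eq:mcd} and~\eqref{eq:up}, with probability $1-n^{-\omega(1)}$ we have $Y=\bigO(n)$ and $\max_uY_u\leq\log^4n$. The claim follows.

\smallskip\noindent\emph{Lifetimes grow by a bounded factor along safe bookings.}
Assume the conclusion of Lemma~\ref{lem:moves}. Fix a ball $i$ and put
\[
\bar\tau(k)=\min\{\tau_i(k),t\},\qquad\ell_k=\bar\tau(k+1)-\bar\tau(k-L),\qquad h'=2h+2L+3 .
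\]
Let $(i,k)$ be a safe booking for $u$, issued in round $r$, so that $\ell_k=\bar\tau(k+1)-r$. Bin $u$ serves a booking in each of the rounds $\bar\tau(k)+1,\dots,\bar\tau(k+1)$. Each of these bookings was either open at time $r-1$ or issued in rounds $r,\dots,\bar\tau(k+1)$. There are at most $h$ of the first kind. Since $u$ is not bursty, there are at most $0.99(\ell_k+1)+2(L+1)+h$ of the second kind. Thus
\[
\bar\tau(k+1)-\bar\tau(k)\leq0.99\,\ell_k+h'.
\]
Adding $\bar\tau(k)-r\leq\ell_{k-1}$, we obtain
\begin{equation}\label{eq:life}
\ell_k\leq100(\ell_{k-1}+h')\leq200\max\{\ell_{k-1},h'\}.
\end{equation}

\smallskip\noindent\emph{Few bookings can still be pending.}
Let $\Delta=200^Lh'$. Call a recent booking $(i,k)$, issued in round $r$, \emph{suspect} if at least one of the following holds:
\begin{itemize}
\item[(S1)] one of $(i,k-L),\dots,(i,k-1)$ is not safe;
\item[(S2)] $\ell_{k-L-1}=r-\tau_i(k-2L-1)>h$;
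\item[(S3)] $r\geq t-\Delta$.
\end{itemize}
If $(i,k)$ is not suspect, then $L$ applications of~\eqref{eq:life} give $\ell_{k-1}\leq\Delta$. Hence $\bar\tau(k)\leq r+\Delta<t$, and the booking is not pending at time $t$.

A booking satisfying (S1) is among the first $L$ recent bookings of its ball, or follows an unsafe recent booking within $L$ indices. So there are $\bigO(nL^2h)$ of them. For (S2), fix a ball and a residue class of $k$ modulo $L+1$. The intervals $(\tau_i(k-2L-1),\tau_i(k-L)]$ are disjoint, and all but the first lie in $(t_0,t]$. So (S2) holds for at most $n(L+1)(1+w/h)$ bookings. Finally, (S3) holds for at most $n(\Delta+1)$ bookings. For a suitable absolute $A$, there are therefore at most $nA^Lh/6$ suspect bookings, with probability $1-n^{-\omega(1)}$.

Whether the $p$-th booking on the tape is suspect is determined by $\F_{t_0}$, $\xi'$ and $\chi_1,\dots,\chi_{p-1}$. Given these, it is a booking for $v$ with probability $1/n$. By~\eqref{eq:up}, the first $\lfloor nA^Lh/6\rfloor$ suspect bookings include more than $A^Lh+g$ bookings for $v$ with probability at most $2^{-g}$.
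\end{proof}

This gives a way to shrink any bound on the busy periods. Put
\[
\psi(D)=100\big(A^L\sqrt{LD}+3g\big),\qquad D_*=\lceil160000\,LA^{2L}+1200g\rceil ,
\]
so that $\psi(D)\leq D/2$ for all $D\geq D_*$.

\begin{lemma}\label{lem:contract}
Assume the conclusions of Lemmas~\ref{lem:issue} and~\ref{lem:pending}, and let $D$ be a positive integer with $LD\leq n^2$. Let $[a,b]$ be a busy period with $1\leq a\leq b\leq T$. If all busy periods, of all bins, that end in $[a-1-LD,a-1]$ have length at most $D$, then $[a,b]$ has length at most $\psi(D)$.
\end{lemma}

\begin{proof}
While a booking $(i,k)$ is pending, its ball occupies the $L$ positions $k-L,\dots,k-1$ of its route. If it were pending throughout $[a-1-LD,a-1]$, the ball would spend $D+1$ consecutive times of this interval in one bin, contrary to the hypothesis. So every booking pending at time $a-1$ was issued after time $a-1-LD$. For our bin, at most $g$ of these were issued at time $0$, and at most $A^L\sqrt{LD}+g$ later. Now apply~\eqref{eq:busy}.
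\end{proof}

\subsection{Long busy periods need many bins}\label{sec:large}

\begin{lemma}\label{lem:large}
From a legitimate start, w.h.p. every busy period in $[0,T]$ has length at most $D=\lceil\exp(100\sqrt{\log n\,\log L})\rceil$.
\end{lemma}

\begin{proof}
By~\eqref{eq:busy} we may assume $D<n^3$. Note that $L\leq D^{0.01}$ and $g\leq D^{0.02}$. Set
\[
J=\Big\lfloor\frac{\log D}{10\log(400L)}\Big\rfloor,\qquad y_j=\frac D{(400L)^j},\qquad w=(2J+L+2)D .
\]
Then $y_J\geq D^{0.9}$ and $w\leq D^{1.05}$. Since $\log(400L)\leq10\log L$, we also have $J\geq\frac12\sqrt{\log n/\log L}$.

\smallskip\noindent\emph{Sparsity of the routes.}
For $0\leq t\leq T$, let $\mathcal A_t$ be the $n\times w$ array whose $i$-th row lists the first $w$ entries of route $i$ that are not visible at time $t$. For $t<0$, let its $i$-th row be $X_i(1),\dots,X_i(w)$. Each array has independent uniform entries. An \emph{$S$-link} is a position of the array whose entry is in $S\subseteq[n]$, and such that one of the $L$ preceding entries in its row is also in $S$. We claim that, w.h.p., in each of these arrays
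\begin{equation}\label{eq:sparse}
\text{every $S$ with $|S|\leq nD^{-1/2}$ has at most $|S|D^{0.7}$ $S$-links.}
\end{equation}
Split the pairs of positions at distance at most $L$ in a common row into $2L$ classes, two for each distance, so that each class consists of disjoint pairs. In a class, the number of pairs with both entries in $S$ is binomial, with mean at most $w|S|^2/n\leq|S|D^{0.55}$. By~\eqref{eq:up}, it exceeds $|S|D^{0.6}$ with probability at most $2^{-|S|D^{0.6}}$. Since $D^{0.6}/\log n\to\infty$, a union bound over sets, classes and arrays proves~\eqref{eq:sparse}.

\smallskip\noindent\emph{The bins that feed a busy period.}
Assume~\eqref{eq:sparse} and the conclusion of Lemma~\ref{lem:issue}. Suppose that $b\leq T$ is the first time at which a busy period of length $D+1$ ends. Let $S_j$ be the set of bins having a busy period of length at least $y_j$ that ends in $[b-2jD,b]$. Then $\emptyset\neq S_0\subseteq S_1\subseteq\cdots$.

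Let $u\in S_j$ with $j\leq J$, and let $[a',b']$ be such a busy period. Its length $y$ lies in $[y_j,D+1]$. Put $z=\lfloor y/200\rfloor\geq y/400$. Among the $y$ bookings that it serves, at most $g$ were issued at time $0$, and at most $0.99(y+z)+g$ were issued in rounds after $a'-z$. Hence at least
\[
y/200-2g\geq y_j/400
\]
were issued in rounds $1,\dots,a'-z$. Call these bookings \emph{early}.

An early booking $(i,k)$ is pending at the $z$ times $a'-z,\dots,a'-1$, all of which lie in $[b-2(j+1)D,b-1]$. Its ball spends at least $z/L\geq y_{j+1}$ consecutive ones among these times at a single position $k'\in[k-L,k-1]$. Therefore $X_i(k')\in S_{j+1}$. Also $k'\geq1$, because $(i,k)$ was issued after time $0$.

\smallskip\noindent\emph{The sets $S_j$ are small.}
There are $nL$ pending bookings at each time. Counting pairs of a booking and a time in $[b-2(J+1)D,b-1]$ at which it is pending, we get
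\[
|S_J|\,(y_J/400)^2\leq2(J+1)D\cdot nL .
\]
Thus $|S_J|\leq nD^{-1/2}$.

\smallskip\noindent\emph{The sets $S_j$ grow quickly.}
Let $j<J$. Both $(i,k)$ and $(i,k')$ above are open at some time in $[b-2JD,b-1]$. Before time $b$, no booking is open for more than $(L+1)D$ consecutive times. So both were issued after $t_0=b-(2J+L+1)D$ and before $b$, and both appear in $\mathcal A_{t_0}$. Every early booking is therefore an $S_{j+1}$-link of this array. By~\eqref{eq:sparse},
\[
|S_{j+1}|\,D^{0.7}\geq|S_j|\,D^{0.9}/400,
\]
so $|S_{j+1}|\geq D^{0.1}|S_j|$. We conclude that $|S_J|\geq D^{J/10}\geq n^5$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:busy}
There is an absolute constant $c_2$ such that, from a legitimate start, w.h.p. every busy period in $[0,T]$ has length at most $\Dmax=\bigO(\log n+e^{c_2\Phi})$.
\end{corollary}

\begin{proof}
If $\Phi<L$, use Lemma~\ref{lem:large}. Otherwise $L\leq\sqrt{\log n\log\log n}$, so $LD_*=n^{o(1)}$. Suppose that some busy period is longer than $D_*$, and take one that ends first. If it starts at time $0$, its length is at most $200g$ by~\eqref{eq:busy}. If not, its length is at most $\psi(D_*)\leq D_*/2$ by Lemma~\ref{lem:contract}. Both cases are impossible, and $D_*=\bigO(\log n+LA^{2L})$.
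\end{proof}

\subsection{A strategy that builds piles}\label{sec:lower}

We first need to know that the original process has a linear number of non-empty bins as well as a linear number of empty ones. The proof uses the coupling with the \textsc{Tetris} process introduced in~\cite{BCNPP}.

\begin{lemma}\label{lem:blind}
There is an absolute constant $0<\kappa\leq1/8$ with the following property. Start the process with $L=0$ from maximum load $M_0\leq n^{1/10}$. Then, w.h.p., $2\kappa n\leq W^{(t)}\leq3n/4$ and $M^{(t)}\leq\sqrt n$ for all $10M_0\leq t\leq n^{1/4}$.
\end{lemma}

\begin{proof}
By~\cite[Lemma~3]{BCNPP}, from any start and with probability $1-e^{-\Omega(n)}$, we have $W^{(t)}\leq3n/4$ for all $1\leq t\leq n$. Consider a process $\hat{\mathbf Q}$ with the same start, in which every round deletes one ball from each non-empty bin and then throws new balls independently and uniformly. It throws $n$ balls in round $1$, and $\lfloor3n/4\rfloor$ in each later round. Use the first throws of each round as the destinations in the original process. On the event above, $\mathbf Q^{(t)}\leq\hat{\mathbf Q}^{(t)}$ coordinatewise for all $t\leq n$.

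For a fixed bin $u$, let $\varphi_t=\E\exp(\hat Q_u^{(t)}/4)$. Then $\varphi_1\leq2e^{M_0/4}$, and
\[
\varphi_{t+1}\leq(e^{-1/4}\varphi_t+1)\exp\big(\tfrac34(e^{1/4}-1)\big)\leq e^{-0.03}\varphi_t+2 .
\]
So $\varphi_t$ is bounded by an absolute constant for $t\geq10M_0$, and Markov's inequality gives the bound on $M^{(t)}$. Also, $\E(\hat Q_u^{(t)}-K)^+\leq1/4$ for an absolute constant $K\geq2$.

Changing one throw changes $\sum_u(\hat Q_u^{(t)}-K)^+$ by at most one. By~\eqref{eq:mcd}, this sum exceeds $n/2$ with probability at most $e^{-n/(8t)}$. When it does not, $KW^{(t)}\geq\sum_u\min\{Q_u^{(t)},K\}\geq n/2$. Take $\kappa=1/(4K)$.
\end{proof}

\paragraph{Parameters.}
Set
\[
\theta=\frac{1-e^{-\kappa/2}}{12},\qquad c_0=\frac\theta{32},\qquad s_*=\lfloor e^{c_0\Phi}\rfloor,\qquad\Lambda=\frac{2\log s_*}{\log L}.
\]
For the rest of this subsection, $L$ is a multiple of $4$ with $L_0\leq L\leq n^\eta$. The absolute constant $L_0$ is a multiple of $4$ so large that every $L\geq L_0$ satisfies $\sqrt L\geq8/\theta$, $c_0L\geq2\log L$ and $Le^{-\theta L/8}\leq1/8$. The absolute constant $\eta>0$ satisfies $\eta\leq c_0^2/4$ and $\eta+c_2\sqrt\eta<1/20$. These choices give
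\begin{equation}\label{eq:par}
L^2\leq s_*\leq(1+\theta)^{L/4},\qquad L^{2\Lambda}=s_*^4\leq e^{\theta L/8},\qquad s_*^{2\Lambda}\leq n^{1/25},\qquad L\Dmax\leq n^{1/20}.
\end{equation}

\paragraph{Epochs.}
The strategy inspects visible entries in two ways. It may \emph{test} whether an entry equals a given bin, or it may \emph{read} the entry. The \emph{transcript} consists of the answers and the positions of the balls so far, and all decisions depend only on the transcript. Given the transcript, the entries that it does not determine are independent. Each is uniform over the bins against which it has not been tested.

Time is divided into \emph{epochs}. Let $M_0$ be the maximum load at the start of an epoch. The strategy plays FIFO for $10M_0$ rounds, with ties broken by ball number. It then runs an \emph{attack}, described below, unless $M_0>n^{1/10}$. Finally, it plays FIFO until every ball has made $L$ more moves. Routes are inspected only during attacks, so at the start of an epoch no entry ahead of any ball has been inspected.

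\paragraph{Journeys.}
During an attack, some balls are sent on \emph{journeys}. A journey starting at time $r_0$ consists of the current bin $x_0$ of the ball, its next $j\leq L$ bins $x_1,\dots,x_j$, and a \emph{timetable} $r_0<r_1<\dots<r_j$. The ball is meant to enter $x_k$ at time $r_k$, and hence to wait $w_k=r_{k+1}-r_k-1$ extra rounds there. The bins $x_0,\dots,x_{j-1}$ are \emph{reserved} for this ball until the attack stops. The journey ends when the ball enters $x_j$.

The rules below ensure that a bin never contains two balls on unfinished journeys. A bin containing one such ball releases another ball if the timetable requires a wait and another ball is present. Otherwise it releases the travelling ball. A ball forced to leave early is \emph{off schedule}, and it waits no more on that journey. All other bins play FIFO.

\begin{lemma}\label{lem:timetable}
Let $s$ and $\sigma$ be integers with $2L<s\leq s_*$ and $L\leq\sigma\leq s$, and put $s^-=\max\{L,\lfloor s/\sqrt L\rfloor\}$. There is a timetable with $L$ steps and $r_L-r_0=\sigma$ such that $w_k=0$ for $k<L/2$, and
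\[
w_k\leq\theta s_k\quad\text{for }k\geq L/2,\qquad\text{where }s_k=\min\{r_k-r_0,\,s^-\}.
\]
\end{lemma}

\begin{proof}
Take $r_0=0$. Choose $w_{L/2},\dots,w_{L-1}$ in turn, each as large as possible subject to $w_k\leq\theta s_k$ and to a total waiting time of at most $\sigma-L$. Suppose that $r_L<\sigma$. Then $w_k=\lfloor\theta s_k\rfloor$ for every $k\geq L/2$, so
\[
r_{k+1}\geq r_k+\theta\min\{r_k,s^-\}.
\]
By~\eqref{eq:par}, $r_{3L/4}\geq\min\{(1+\theta)^{L/4},s^-\}=s^-$. Hence $r_L\geq\theta s^-L/4\geq\theta s\sqrt L/8\geq s$, a contradiction.
\end{proof}

\paragraph{Tasks.}
A \emph{task} $(u,t,s)$ has a \emph{target} bin $u$, an integer \emph{notice} $s\in[L/2,s_*]$, and a \emph{deadline} $t+s$. It tries to make $\theta s$ balls enter $u$ exactly at the deadline. Tasks acting at the same time do so in order of creation.

\begin{center}
\fbox{\begin{minipage}{15cm}
\textsc{Task} $(u,t,s)$. There are $\lfloor s/2\rfloor$ \emph{recruiting times} $r$, each with a distance $j$.

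\smallskip
- \emph{Short task, $s\leq2L$.} The times are $r=t+s-j$, for $j=\lfloor s/2\rfloor,\dots,1$. The candidates are the balls that did \emph{not} move in round $r$.

- \emph{Long task, $s>2L$.} The times are $r=t+1,\dots,t+\lfloor s/2\rfloor$, and $j=L$. The candidates are the balls that moved in round $r$.

\smallskip
At time $r$, discard the candidates that are in a reserved bin or have already started a journey in this attack. Test the others one at a time for $X_i(P_i^{(r)}+j)=u$, and \emph{recruit} the first that passes, if any. Read its next $j$ bins and send it on a journey with $r_0=r$ and $r_j=t+s$.

\smallskip
In a short task, the journey has no waits. In a long task, use Lemma~\ref{lem:timetable} with $\sigma=t+s-r$, and create the \emph{subtask} $(x_k,\,r_k-s_k,\,s_k)$ for every $k$ with $w_k>0$.
\end{minipage}}
\end{center}

Subtasks are well defined, since $L/2\leq s_k\leq s^-$ and $r_k-s_k\geq r_0$. We use two kinds of attack, starting at a time $t$.
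\begin{itemize}
\item A \emph{load attack} reserves a bin $v$, creates the task $(v,t,s_*)$, and ends at its deadline.
\item A \emph{delay attack} sends one ball on $m=\lfloor n^{1/10}\rfloor$ consecutive journeys of $L$ steps, called \emph{legs}. Each leg uses Lemma~\ref{lem:timetable} with $s=\sigma=s_*$ and creates subtasks as above. It also reserves its last bin, and the next leg starts as soon as the ball enters that bin. The attack ends with the last leg.
\end{itemize}
Bins are reserved one at a time. An attack is \emph{aborted} if a newly read bin has to be reserved and is already reserved. It is also aborted at any time $r$, including its starting time, at which $W^{(r)}\notin[\kappa n,(1-\kappa)n]$ or $M^{(r)}>2\sqrt n$. When an attack stops, for either reason or because it has ended, its tasks and journeys are cancelled. Within an attack, each bin is the target of at most one task.

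Define the \emph{level} of a task to be the least $d\geq1$ with $s\leq2L^{(d+1)/2}$. Tasks of level $1$ are short, subtasks have smaller level than their parent, and all levels are at most $\Lambda$. A task has at most $s_*/2$ recruits, and each reserves at most $L$ bins. By induction, a task of level $d$ and its descendants reserve at most $(s_*L)^d\leq s_*^{2\Lambda}$ bins. By~\eqref{eq:par}, either attack lasts at most $R=n^{1/5}$ rounds and reserves at most $R$ bins. In particular, it involves at most $R$ targets and $R$ travelling balls.

\begin{lemma}\label{lem:abort}
Given the transcript at the start of an epoch with $M_0\leq n^{1/10}$, its attack is aborted with probability $o(1)$.
\end{lemma}

\begin{proof}
An undetermined entry is uniform over at least $n-R$ bins. So some newly read bin is already reserved with probability at most $R^2/(n-R)=o(1)$.

For the other conditions, we couple the epoch with a copy $\mathbf Q^\circ$ of the original process that has the same initial loads. In each round, $\mathbf Q^\circ$ uses one uniform destination $U_x$ for each bin $x$. Suppose that, in our process, the destination of the ball leaving $x$ is conditionally uniform on $[n]\setminus S$, where $|S|\leq R$. Let $U_x$ equal that destination with probability $1-|S|/n$, and let it be uniform on $S$ otherwise. If the destination is already known, or if $x$ is empty, draw $U_x$ independently. All these choices use auxiliary randomness independent of the routes. Given the past, the $U_x$ are independent and uniform, so $\mathbf Q^\circ$ has the required law.

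A \emph{mismatch} is a ball that leaves a bin $x$ and does not go to $U_x$. There are none before the attack, and at most $2R$ per round in expectation during it. A round without mismatches does not increase $\|\mathbf Q-\mathbf Q^\circ\|_1$, because
\[
|(q-1)^+-(q'-1)^+|+|\mathbf 1_{q>0}-\mathbf 1_{q'>0}|=|q-q'|
\]
for integers $q,q'\geq0$. Each mismatch adds at most $2$ to this distance. By Markov's inequality, the distance exceeds $\sqrt n$ during the attack with probability at most $4R^2/\sqrt n=o(1)$. Now apply Lemma~\ref{lem:blind} to $\mathbf Q^\circ$.
\end{proof}

A task \emph{fails} if the attack does not stop before its deadline and fewer than $\theta s$ of its recruits enter the target at the deadline. Observe that
\begin{equation}\label{eq:blame}
\text{a ball goes off schedule only if a subtask created for its journey fails.}
\end{equation}
Indeed, suppose that it enters $x_k$ on time and the subtask for $x_k$ does not fail. Then at least $\theta s_k\geq w_k$ other balls enter with it, and the bin can release other balls for $w_k$ rounds.

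\begin{lemma}\label{lem:task}
Given the transcript at its creation, a task fails with probability at most $e^{-\theta L/8}$.
\end{lemma}

\begin{proof}
Consider a recruiting time $r$ at which the attack is running. In round $r$, at least $\kappa n$ balls moved and at least $\kappa n$ did not. At most $R+2R\sqrt n$ candidates are discarded, so at least $\kappa n/2$ remain.

None of the entries to be tested has been tested against $u$ before. In a long task, the tested index $P_i^{(r)}+L$ is non-decreasing in $r$, and it has just increased because the ball moved. In a short task, the tested index $P_i^{(r)}+t+s-r$ is non-increasing in $r$, and it has just decreased because the ball did not move. No other task of the attack has target $u$.

Each test therefore succeeds with conditional probability at least $1/n$. A ball is recruited with conditional probability at least $1-e^{-\kappa/2}=12\theta$. Call a recruiting time \emph{good} if a ball is recruited or the attack has stopped. There are $\lfloor s/2\rfloor\geq s/3$ recruiting times. By~\eqref{eq:low}, fewer than $2\theta s$ of them are good with probability at most $e^{-\theta s/2}\leq e^{-\theta L/4}$.

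Let $f_d$ be the largest conditional failure probability of a task of level at most $d$. Recruits of a short task never wait, so $f_1\leq e^{-\theta L/4}$. If a long task has $2\theta s$ good times and still fails, more than $\theta s$ of its recruits go off schedule. By~\eqref{eq:blame}, more than $\theta s$ of its subtasks then fail. It creates at most $sL/2$ subtasks, so Markov's inequality gives
\[
f_{d+1}\leq e^{-\theta L/4}+\frac L{2\theta}f_d .
\]
No independence between subtasks is needed here. By induction and~\eqref{eq:par}, for $d\leq\Lambda$,
\[
f_d\leq(L/\theta)^de^{-\theta L/4}\leq L^{2\Lambda}e^{-\theta L/4}\leq e^{-\theta L/8}.\qedhere
\]
\end{proof}

\subsection{Back to the maximum load: Proof of Theorems~\ref{thm:load} and~\ref{thm:threshold}}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:load}]
Part (a) follows from Corollary~\ref{cor:busy}.

For (b), it suffices to obtain each of the two terms with some strategy. Los and Sauerwald~\cite[Lemma~3.3]{LS} show that, for $L=0$ and from any start, the maximum load reaches $0.008\log n$ within $\bigO(\log^4n)$ rounds with probability at least $1-1/n$. This gives the first term, and it settles the case $L<L_0$.

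Suppose next that $L$ is as in Section~\ref{sec:lower}, and run a load attack in every epoch. Corollary~\ref{cor:busy} applies to this strategy too. So, w.h.p., every epoch in the first $n$ rounds has $M_0\leq\Dmax$ and lasts at most $10\Dmax+R+L\Dmax\leq2R$ rounds. By Lemmas~\ref{lem:abort} and~\ref{lem:task}, an epoch with $M_0\leq n^{1/10}$ produces a load of at least $\theta s_*$ with conditional probability at least $1/2$. Hence, w.h.p., one of the first $\lceil\log n\rceil$ epochs does so.

For a general $L\in[L_0,n]$, use lookahead $L'$, the largest multiple of $4$ that is at most $\min\{L,n^\eta\}$. If $L\leq n^\eta$, then $L'\geq L/2$ and $\Phi(n,L')\geq\Phi(n,L)/2$. Otherwise $\Phi(n,L')\geq\sqrt{\eta/2}\,\log n\geq\sqrt{\eta/2}\,\Phi(n,L)$. Thus there is an absolute constant $c_1>0$ such that the value of $s_*$ for $L'$ satisfies
\begin{equation}\label{eq:c1}
\sqrt{s_*}=\Omega\big(e^{c_1\Phi(n,L)}\big).
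\end{equation}
In particular, $\theta s_*=\Omega(e^{c_1\Phi(n,L)})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Since a strategy may ignore part of what it sees, we can assume $2\leq L\leq n$. Part (b) follows from Theorem~\ref{thm:load}(b) with $c_4=2/c_1$. For (a), choose $c_3$ so small that $e^{c_2L}$ and $D_*$ are both $\bigO(\log n)$. Stability then follows from Theorem~\ref{thm:load}(a).

Now take an arbitrary start, and assume the conclusions of Lemmas~\ref{lem:issue} and~\ref{lem:pending}. By~\eqref{eq:busy}, a busy period starting at time $0$ has length at most $100(n+2g)\leq101n$. Let $D_1=\lfloor n^{2/3}\rfloor$, so that $\psi(101n)\leq D_1$. By Lemma~\ref{lem:contract} and induction on the ending time, every other busy period in $[0,T]$ has length at most $D_1$.

Write $\mathcal B(t,D)$ for the statement that every busy period ending in $[t,T]$ has length at most $D$. We have proved $\mathcal B(101n,D_1)$. Suppose that $\mathcal B(t,D)$ holds with $D_*\leq D\leq D_1$. A busy period $[a,b]$ with $t+(L+1)D\leq b\leq T$ has $a-1-LD\geq t$. So Lemma~\ref{lem:contract} gives
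\[
\mathcal B\big(t+(L+1)D,\ \lfloor D/2\rfloor\big).
\]
Repeated halving takes at most $2(L+1)D_1\leq n$ rounds in total. Thus $\mathcal B(102n,D_*)$ holds, and $M^{(t)}\leq D_*$ for all $102n\leq t\leq n^c$.
\end{proof}

\section{Parallel Resource Assignment with lookahead}

In the application considered in~\cite{BCNPP}, the balls are resources that must each visit every node of a complete network. The \emph{parallel cover time} is the first time by which all of them have done so. Lookahead does not change the number of moves that a ball needs. It does allow a strategy to slow down a chosen ball for its entire traversal.

\begin{theorem}\label{thm:cover}
Let $2\leq L\leq n$, and let the initial configuration be legitimate. Under every $L$-strategy, the parallel cover time is w.h.p.
\[
\bigO\big((\log n+e^{c_2\Phi})\,n\log n\big).
\]
For any given ball, there is an $L$-strategy under which w.h.p. that ball needs $\Omega(e^{c_1\Phi}\,n\log n)$ rounds to visit all bins. In particular, for $\log\log n\leq L\leq n$ the worst-case parallel cover time is $n\,e^{\Theta(\Phi)}$.
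\end{theorem}

\begin{proof}
By the coupon collector bounds (see~\cite{MU}), w.h.p. every route visits all bins within $3n\log n$ steps, and a given route does not do so within $\frac12n\log n$ steps. By~\eqref{eq:busy} and Corollary~\ref{cor:busy}, w.h.p. no ball stays at one position of its route for more than $\min\{n^3,\Dmax\}$ times up to time $n^5$. This proves the upper bound, and also the lower bound for $L<L_0$.

For $L\geq L_0$, pass to $L'$ as in Section~\ref{sec:proofs}, and write $L$ for $L'$. In every epoch, run a delay attack on the given ball. A leg creates at most $L$ subtasks. By Lemma~\ref{lem:task}, one of them fails with probability at most $Le^{-\theta L/8}\leq1/8$. By Markov's inequality, with probability at least $3/4$ fewer than $m/2$ legs have a failing subtask. If the attack is not aborted, each of the other legs lasts exactly $s_*$ rounds, by~\eqref{eq:blame}. Together with Lemma~\ref{lem:abort}, this shows that an epoch with $M_0\leq n^{1/10}$ lasts at least $ms_*/2$ rounds with conditional probability at least $1/2$.

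Consider the first $N=\lfloor n\log n/(4mL)\rfloor\geq n^{4/5}$ epochs. By Corollary~\ref{cor:busy} and~\eqref{eq:par}, w.h.p. each has $M_0\leq\Dmax$ and lasts at most $2R$ rounds, and in each the ball makes at most
\[
10\Dmax+mL+L\Dmax\leq2mL
\]
moves. So the ball does not finish its traversal in these epochs. By~\eqref{eq:low}, w.h.p. at least $N/4$ of them last $ms_*/2$ rounds or more. Their total length is $\Omega(n\log n\cdot s_*/L)$. Since $s_*/L\geq\sqrt{s_*}$, the lower bound follows from~\eqref{eq:c1}. For the last statement, note that $\log n\leq e^{\Phi}$ when $L\geq\log\log n$.
\end{proof}

\section{Conclusions and Open Questions}

The self-stabilization of repeated balls-into-bins under all queueing strategies survives a lookahead of order $\log\log n$, and no more. We have located this threshold, and the logarithm of the worst-case load beyond it, only up to constant factors. It would be interesting to know whether the threshold is sharp.

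Our strategy is centralized: a bin holds a ball back because of a plan involving many other bins. We do not know how large a load can be produced when each bin sees only the routes of the balls that it contains.

For constant $L$, the two bounds of Theorem~\ref{thm:cover} differ by a factor $\log n$. We expect the lower one to be the truth, as it is for FIFO without lookahead~\cite{LS}.

Finally, lookahead could also be used to help. How much of it does a cooperative strategy need to keep the maximum load at $o(\log n)$ for a polynomial number of rounds?

\appendix
\section{Useful inequalities}

\begin{lemma}[Chernoff bounds, see~\cite{MU}]
Let $B_1,\dots,B_m$ be binary random variables adapted to a filtration, and let $B$ be their sum. If each equals $1$ with conditional probability at most $p$, then
\begin{equation}\label{eq:up}
\Pb(B\geq x)\leq2^{-x}\qquad\text{for all }x\geq6mp .
\end{equation}
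If each equals $1$ with conditional probability at least $p$, then
\begin{equation}\label{eq:low}
\Pb(B\leq mp/2)\leq e^{-mp/8}.
\end{equation}
\end{lemma}

The adapted versions follow from the independent ones by stochastic domination.

\begin{lemma}[Maximal inequality]
Let $n$ be large, and let $B_1,B_2,\dots$ be i.i.d. Bernoulli variables with parameter at most $1/(n-1)$. For every $x\geq0$,
\begin{equation}\label{eq:max}
\Pb\big(B_1+\dots+B_m\geq1.01\,m/n+x\ \text{ for some }m\geq0\big)\leq e^{-x/100}.
\end{equation}
\end{lemma}

\begin{proof}
For large $n$, we have $(e^{0.01}-1)/(n-1)\leq0.0101/n$. Hence $\exp\big((B_1+\dots+B_m-1.01m/n)/100\big)$ is a non-negative supermartingale starting at $1$, and Ville's inequality applies.
\end{proof}

\begin{lemma}[Bounded differences~\cite{McD}]
Let $Y$ be a function of at most $m$ independent random variables, such that changing one of them changes $Y$ by at most $\delta$. For every $x\geq0$,
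\begin{equation}\label{eq:mcd}
\Pb(Y\geq\E Y+x)\leq\exp\big(-2x^2/(m\delta^2)\big).
\end{equation}
\end{lemma}

\end{document}
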